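# Learning Linear Models with Limited Bandwidth Requires Exponentially Many Users, Even with Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed learning over a network of limited bandwidth. Users are placed along a path, each holds one example, and neighbors interact freely subject to a bound on the traffic over every link. There is no privacy constraint, and one message is long enough to hold an entire example. The model includes multi-pass streaming algorithms and multi-round aggregation over a tree.

We prove that learning a linear separator in $\mathbb R^d$ with margin $2^{-d}$ requires $\exp(d^{\Omega(1)})$ users, even if every link carries $d^{1/6-\delta}$ such messages and the prediction rule is arbitrary. With $O(d)$ messages per link, $O(d)$ users suffice. The same lower bound holds for Gaussian least squares and for estimating the entropy of a Gaussian. In particular, streaming algorithms for these problems need exponentially many samples even when they make $d^{\Omega(1)}$ passes and can store $d^{\Omega(1)}$ examples. The proof rests on a lifting theorem that converts communication about Gaussian data into a few matrix-vector queries.

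## 1 Introduction

We consider distributed learning when the scarce resource is the bandwidth of the network. Each of $T$ users holds an independent example $(x,f^*(x))$, where $x$ is drawn from an unknown distribution $D$ over $\mathbb R^d$ and $f^*$ is a linear separator. The users are arranged on a path. They may compute and remember anything, and they may forward examples in the clear, but only a limited number of messages can cross each link. This covers protocols that pass a model from user to user for many epochs, and protocols that merge updates on their way to a server.

The relevant parameter of the data is its margin,
$$\gamma(f^*,D)=\sup_{w\ne0}\ \inf_{x\in\operatorname{supp}D} f^*(x)\frac{\langle w,x\rangle}{|w|\,|x|}.$$
Suppose that $\gamma\ge2^{-d}$. Then $O(d^2)$ bits describe an example or a separator accurately enough, and we take this as the length of one message. There are two obvious protocols. In the first, $O(d)$ users send their examples to one of them, using $O(d)$ messages per link. In the second, the users run the Perceptron algorithm along the path, using $O(1)$ messages per link and $O(1/\gamma^2)=2^{O(d)}$ users. Can a protocol have both little traffic and few users?

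Daniely and Feldman [DF19] and Dagan and Feldman [DF20] proved exponential lower bounds for linear separators when each user sends one short or locally private message. Both papers ask what happens with more rounds. Their proofs simulate the protocol with statistical queries. This is impossible once a message can contain an example.

Lower bounds for long messages have been studied through memory-bounded learning. Raz [Raz16], answering a question of Steinhardt, Valiant and Wager [SVW16], showed that learning parities takes either quadratic memory or exponentially many samples. The published bounds for linear models over the reals are much weaker. Sharan, Sidford and Valiant [SSV19] proved that one-pass Gaussian regression to error $\alpha$ with subquadratic memory needs $\Omega(d\log\log(1/\alpha))$ samples. This was recently improved to $\Omega(d\log(1/\alpha))$ [OAI26]. Dagan, Kur and Shamir [DKS19] proved quadratic memory bounds for one pass over a fixed data set. They asked about extensions to several passes and to statistical learning.

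### 1.1 Our Results

We show that little traffic forces exponentially many users, even when polynomially many rounds of interaction are available. We ask little of the learner: the first user's label is withheld, and the protocol only has to predict it. The bound therefore does not depend on how a hypothesis is represented.

**Theorem 1.** *Fix $\delta>0$ and $C_0\ge1$. There is $c>0$ such that the following holds for all sufficiently large $d$ and all integers $1\le t\le d^{1/6-\delta}$. Consider a randomized protocol for $T$ users on a path, in which each link carries at most $t$ messages of $C_0d^2$ bits. Suppose that it predicts the first user's label with probability at least $1/2+2^{-\sqrt d}$ whenever $\gamma(f^*,D)\ge2^{-d}$. Then*
$$T\ge\exp\big(c\,(d/t^6)^{1/41}\big).$$
*The same holds if the protocol is instead required to succeed for all linear separators and all centered Gaussian distributions $D$.*

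Some restriction on $t$ is necessary, since $t=O(d)$ makes the problem easy. A small margin is also necessary, because of the Perceptron protocol.

**Proof technique:** The hard distribution is built from nested *masks*. A mask shrinks the data by a tiny factor and adds Gaussian noise along a random subspace. We replace users by nodes that access their samples through a few matrix-vector products. Merging two neighboring nodes doubles the number of products. We show that removing two masks brings this number back down. So every two masks halve the number of users, and a single node cannot solve the problem that remains.

The main step is a lifting theorem (Lemma 3). A party holding masked samples can be simulated from a few matrix-vector products with the unmasked samples, even if it talks to a party who knows the mask. The simulation is valid against every interactive partner, which is why it covers many rounds.

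**Least squares and entropy estimation:** The same construction gives two more lower bounds.

**Theorem 2.** *Under the communication limits of Theorem 1, the same lower bound on $T$ holds for each of the following tasks.*

1. *The examples $(x,y)$ are centered and jointly Gaussian, $\mathbb E y^2=1$, and some linear function of $x$ has mean squared error at most $2^{-\sqrt d}$. Predict the first user's label with mean squared error at most $0.99$.*
2. *The examples are drawn from $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Estimate $\log\det\Sigma$ within $\pm\sqrt d$, with probability at least $0.9$.*

**Memory constrained setting:** A streaming algorithm with $P$ passes and $S$ bits of memory gives a protocol with $t=O(P\lceil S/d^2\rceil)$. For example, $d^{1/13}$ passes and memory for $d^{1/13}$ full examples still require $\exp(d^{\Omega(1)})$ samples. Section 5 gives the details.

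**Future work:** We did not optimize the exponents, and we expect the exponential bound to persist up to $t=d^{1-\delta}$. Our instances have exponentially large condition number. They do not address the conjecture of [SSV19] about polynomial condition numbers, or the question of [DF20] about the number of locally private rounds needed at large margin.

### 1.2 Related Work

For parities, the bound of Raz was extended to two passes [GRT19], to a constant number of passes [LTWY23], and recently to $d^{o(1)}$ passes [PL26]. Over the reals there is an additional difficulty. A learner with little memory does make steady progress, and one has to bound the rate of that progress.

Memory lower bounds are also known for optimization with a gradient or separation oracle [MSSV22, Bla24, YB26]. There the oracle reveals a deep layer of the instance only after a suitable query. In our setting every sample contains every layer. The use of nested random subspaces at decreasing scales follows Blanchard [Bla24], and multiscale quadratics were studied in [KMS+22]. Limiting the number of independent near-null vectors that an algorithm can name is an idea of Marsden et al. [MSSV22].

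Several other tools are adapted from earlier work. Lemma 4 is a real-valued version of the density-restoring partition of Göös, Pitassi and Watson [GPW17]. Lemma 6 uses the energy method for projection theorems (see [Mat15]). Taking a high moment to afford a union bound over memory states follows [Raz17, SSV19]. Gaussian conditioning is standard in matrix-vector lower bounds, such as [BHSW20].

## 2 Preliminaries

### 2.1 Models of Computation

**Protocols on a path:** A token starts with user 1. The user holding the token sends a message of $C_0d^2$ bits to a neighbor, and the token moves with it. The protocol ends when user 1 announces an output. It has *traffic* $t$ if it is aborted before any link carries more than $t$ messages. Users have unlimited computation, memory and randomness. Shared randomness can be fixed by averaging.

**Query nodes:** A *node* acts like a user, but holds a matrix $X$ with $N$ independent columns drawn from $\mathcal N(0,\Sigma)$. It sees $X$ only through adaptive *left queries* $y\mapsto y^\top X$ and *right queries* $c\mapsto Xc$. We may assume that its left queries are linearly independent and its right queries are orthonormal. A user is a node that makes one right query.

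An *environment* for a node is any process that sends it messages and reads its replies, with no access to its samples or coins. An environment may know $\Sigma$. All maps are measurable, and choices that depend on a parameter are made by measurable selection.

### 2.2 Parameters and Notation

Given $d$ and $t\le d^{1/6-\delta}$, let $k$ be the largest even integer with $5t^6k^{41}\le d$. Set
$$s=tk^3,\qquad r=tk^7,\qquad K=t^3k^{19},\qquad n=K^2k^2=t^6k^{40},$$
$$\epsilon=2^{-n},\qquad \tau=\epsilon^{4k+10},\qquad \rho=2^k .$$
Then $d=\Theta(kn)$, $k\ge d^{\Omega(\delta)}$ and $n=\Omega(d^{40/41})$. We assume throughout that $d$ is sufficiently large. In particular, $\rho$ exceeds every fixed polynomial in $d$.

We write $a\lesssim b$ if $a\le2^{O(n^2/k^2)}b$. For example, $\rho^{O(dK)}\lesssim1$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The orthogonal projections onto a subspace $L$ and its complement are $\Pi_L$ and $\Pi_L^\perp$.

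### 2.3 Gaussian Matrices

A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We use the following standard facts.

- If both dimensions of a Gaussian matrix $G$ are at most $d$, then $\|G\|\le d$ except with probability $\epsilon$. If $G$ is $n\times n$, then $\Pr[\|G^{-1}\|>x]\le n^2/x$.
- After adaptive left and right queries, the restriction of $G$ to the orthogonal complements of the queries is still Gaussian.
- Shifting $\mathcal N(0,\Sigma)$ by $h$ changes it by at most $|\Sigma^{-1/2}h|$ in total variation.

For a matrix $Z$ with $K$ columns, and with $H\in\mathbb R^{K\times h}$ Gaussian in the first identity,
$$\mathbb E_H\, e^{-|ZH|^2/2}=\det(I+Z^\top Z)^{-h/2},\qquad \int e^{-|ZH|^2/2}\,dH=(2\pi)^{Kh/2}\det(Z^\top Z)^{-h/2}.\tag{1}$$
For a Gaussian $G\in\mathbb R^{a\times b}$ and an integer $0\le h\le a-b-1$,
$$\mathbb E\det(G^\top G)^{-h/2}\le1.\tag{2}$$
Indeed, the determinant is a product of independent $\chi^2$ variables, and $\mathbb E\chi_\nu^{-h}=\prod_{j=1}^h(\mathbb E\chi_{\nu-j})^{-1}\le1$ when $\nu-h\ge2$.

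Finally, apply $(1+x)^{a/2}e^{-x/2}\le a^{a/2}$ to each eigenvalue of $S^{-1/2}Z^\top ZS^{-1/2}$. For $S\succ0$ and $a\ge1$, this gives
$$\det(S)^{-a/2}e^{-|ZS^{-1/2}|^2/2}\le a^{aK/2}\det(S+Z^\top Z)^{-a/2}.\tag{3}$$

## 3 Proof of Theorem 1

We prove that it is hard to test whether Gaussian samples lie close to a hyperplane.

**Theorem 3.** *There are a fixed vector $v\in\mathbb R^d$ and a random covariance matrix $\Sigma\succ0$ with the following properties.*

1. *With probability at least $1-\epsilon^{1/3}$, we have $\|\Sigma\|\le d^3$ and there is $w$ with $\langle w,v\rangle=1$, $|w|\le\epsilon^{-4k-4}$ and $w^\top\Sigma w\le\epsilon^{10}$.*
2. *No protocol with at most $2^k$ users and traffic $2t$ distinguishes samples of $\mathcal N(0,\Sigma)$ from samples of $\mathcal N(0,\Sigma+vv^\top)$ with advantage greater than $\epsilon^{1/9}$. Here acceptance probabilities are averaged over $\Sigma$.*

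*Proof of Theorem 1.* Suppose that $T\le2^k$. Each user draws $g\sim\mathcal N(0,1)$ and turns her sample $x$ into the labeled example
$$x'=x+\epsilon^2gv,\qquad y=\operatorname{sign}(g).$$
The users run the learner, and user 1 accepts if its prediction equals her label.

Under $\Sigma+vv^\top$, write $x=x^\circ+\xi v$ with independent $x^\circ\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,1)$. The pair $(\xi+\epsilon^2g,g)$ is within $\epsilon^2$ of $(\xi,g)$ in total variation. The acceptance probability is therefore at most $1/2+\epsilon^2$.

Under $\Sigma$, assume property 1. Then $\langle w,x'\rangle=\epsilon^2g+\langle w,x\rangle$, and the last term has standard deviation at most $\epsilon^5$. Except with probability $O(\epsilon)$,
$$y=\operatorname{sign}\langle w,x'\rangle,\qquad|\langle w,x'\rangle|\ge\epsilon^3,\qquad|x'|\le1/\epsilon .$$
So each example is $O(\epsilon)$-close to a Gaussian example labeled by $w$. It is also $O(\epsilon)$-close to that distribution conditioned on the last two events, which has margin at least $\epsilon^{4k+8}\ge2^{-d}$. Under either assumption on the learner, the acceptance probability is at least $1/2+2^{-\sqrt d}-O(2^k\epsilon)-\epsilon^{1/3}$. This contradicts property 2. ∎

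### 3.1 Outline

We use two masks. Each transforms a random vector $x\in\mathbb R^m$:
$$\text{Mask I:}\quad x\mapsto Gu+\epsilon\,(x,0)+\tau z\ \in\mathbb R^{m+n},$$
$$\text{Mask II:}\quad x\mapsto(u,\ u',\ Au+Bu'+\epsilon x+\tau z)\ \in\mathbb R^{2n+m}.$$
The vectors $u,u'\in\mathbb R^n$ and $z$ are standard Gaussians, drawn afresh for each sample. The Gaussian matrices $G\in\mathbb R^{(m+n)\times n}$ and $A,B\in\mathbb R^{m\times n}$ are the *keys*, and they are drawn once. The term $\tau z$ allows us to round queries and answers.

Mask I reduces the number of left queries. A left query reveals something about $x$ only if it is nearly orthogonal to the columns of $G$. A node can name few independent vectors of this kind, even with help from its incoming messages.

Mask II reduces the number of right queries. With few left queries, a node is essentially a party that holds $K$ samples and communicates far less than $K$ samples' worth of bits. Removing the mask from a linear combination of the samples requires most of that combination to be transmitted. So only a few combinations can be unmasked. The party can also unmask a few linear functionals of all its samples, using information it receives about the key. These become new left queries, which the next Mask I removes.

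### 3.2 Proof of Theorem 3

Call $\Sigma$ *tame* if $\|\Sigma\|\le d^3$. Both masks preserve tameness when the keys have norm at most $d$. Below, all dimensions are at most $d$, nodes receive at most $4t$ messages, and $2K\le N\le2^{k+1}K$.

A node can be *$\eta$-simulated through a mask* if there is a second node, which knows the key, with the following property for every tame $\Sigma$. Give the first node $N$ masked samples of $\mathcal N(0,\Sigma)$, and give the second $N$ unmasked samples. Take the largest total variation distance between their transcripts over all environments. Its expectation over the key is at most $\eta$. Note that the environment may depend on both $\Sigma$ and the key.

**Lemma 1.** *A node making at most $K$ queries can be $\epsilon^{1/3}$-simulated through Mask I by a node making at most $K$ right queries and fewer than $s$ left queries. Each of these left queries is described by $O(d^2)$ bits. If the node receives no messages, no left queries are needed.*

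**Lemma 2.** *A node of the kind produced by Lemma 1 can be $\epsilon^{1/8}$-simulated through Mask II by a node making at most $K/2$ queries.*

*Proof of Theorem 3.* Start with a scalar $\xi$, which is $0$ under the first hypothesis and $\mathcal N(0,1)$ under the second. Apply Mask II and then Mask I, and call the resulting covariance $\Sigma_0$. Obtain $\Sigma_j$ from $\Sigma_{j-1}$ in the same way, with fresh keys, for $j=1,\dots,k$. The final dimension is $1+3n(k+1)\le d$. Pad it to $d$ with independent standard Gaussians, which users can generate themselves.

The scalar enters the final sample as $\xi v$, where $v$ is $\epsilon^{2k+2}$ times a fixed coordinate vector. So the two hypotheses have covariances $\Sigma$ and $\Sigma+vv^\top$.

Each mask has a linear decoder that recovers $x$ when $z=0$. For Mask II, it subtracts $Au+Bu'$ from the last block and divides by $\epsilon$. For Mask I, it first recovers $u$ by inverting the bottom $n\times n$ block of $G$. With probability at least $1-\epsilon^{1/3}$, all keys have norm at most $d$ and all decoders have norm at most $\epsilon^{-2}$. The composition of the decoders is a functional $w$ with $\langle w,v\rangle=1$ and $|w|\le\epsilon^{-4k-4}$. Only the terms $\tau z$ contribute to its variance under $\Sigma$, so
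$$w^\top\Sigma w\le(2k+2)\tau^2\epsilon^{-8k-8}\le\epsilon^{10}.$$
This proves property 1.

Consider paths of $2^j$ nodes with traffic $2t$, where each node makes at most $K/2$ queries to $2^{k-j+1}K$ samples of $\mathcal N(0,\Sigma_j)$. Let $\alpha_j$ be the supremum of their advantages. It suffices to bound $\alpha_k$.

Merge the nodes in adjacent pairs, concatenating their matrices. Each merged node makes at most $K$ queries. Replace the merged nodes one at a time using Lemma 1, and then one at a time using Lemma 2. Given all the keys, the rest of the network is an environment for the node being replaced, so the errors add. The new network depends on the two outer keys, which are independent of $\Sigma_{j-1}$. Hence
$$\alpha_j\le\alpha_{j-1}+O(2^j\epsilon^{1/8}).$$

When $j=0$ there is one node, and it receives no messages. By Lemma 1, up to error $\epsilon^{1/3}$ it sees only $K$ independent samples of Mask II applied to $\xi$. Let $U\in\mathbb R^{n\times K}$ collect their vectors $u$. Given $U$, the row $AU$ has law $\mathcal N(0,U^\top U)$. It therefore hides the $K$ shifts $\epsilon\xi$ up to expected total variation $\operatorname{poly}(d)\,\epsilon$. Thus $\alpha_0=O(\epsilon^{1/3})$ and $\alpha_k=O(2^k\epsilon^{1/8})\le\epsilon^{1/9}$. ∎

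### 3.3 Proof of Lemma 1

Write the masked matrix as $X=\tilde G\tilde U+\epsilon P$. Here $\tilde G=[G,\ \tau I]$, the matrix $\tilde U$ is Gaussian, and $P$ is the unmasked matrix padded with zero rows.

**The simulator.** Let $y_1,y_2,\dots$ be the node's left queries. By Gram–Schmidt, choose $\hat y_i\in\operatorname{span}(y_1,\dots,y_i)$ so that the vectors $a_i=\tilde G^\top\hat y_i$ are orthonormal. It suffices to answer the queries $\hat y_i$. Note that $|\hat y_i|\le1/\tau$.

The simulator maintains the span $L$ of its own left queries to $P$. Call $\hat y_i$ *deep* if its distance from $L$ exceeds $\epsilon^{-1/2}$. In that case the simulator rounds the entries of $\hat y_i$ to multiples of $1/d$, queries the result, and adds it to $L$. Such a query has a description of $O(d^2)$ bits. The simulator aborts at the $s$-th deep query.

Let $C$ be the span of the earlier right queries, and let $g$ denote a fresh standard Gaussian vector. Given $G$, $P$ and the earlier answers, the true answer to $\hat y_i$ is distributed as
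$$\hat y_i^\top X\Pi_C+(g^\top+\epsilon\,\hat y_i^\top P)\,\Pi_C^\perp .$$
The first term is determined by the earlier answers. The simulator uses this formula with $\Pi_L\hat y_i$ in place of $\hat y_i$ in the second term. This costs at most $\epsilon^{1/2}|P|$ in total variation.

The true answer to a right query $c\perp C$ is distributed as
$$\tilde G\Big(\sum_i a_i\big(\hat y_i^\top Xc-\epsilon\,\hat y_i^\top Pc\big)+\Pi^\perp_{\operatorname{span}(a_i)}\,g\Big)+\epsilon Pc .$$
The simulator samples this exactly after querying $Pc$. Since $\mathbb E|P|\le2^{O(k)}$, the total error apart from aborting is at most $2^{O(k)}\epsilon^{1/2}$.

**Deep queries are rare.** Suppose that $\|G\|\le d$ and that a true execution has $s$ deep queries. Let $Y'$ collect their rounded versions, and let $\hat Y$ collect all the $\hat y_i$.

By the definition of deep queries, the singular values of $Y'$ have product at least $(\epsilon^{-1/2}/2)^s$. Rounding has operator norm at most $1$, so $\sigma_i(Y')\le\sigma_i(\hat Y)+1$. All singular values of $\hat Y$ are at least $1/(2d)$, because $\tilde G^\top\hat Y$ has orthonormal columns. Hence
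$$\det(\hat Y^\top\hat Y)^{1/2}\ge\epsilon^{-s/2}(6d)^{-K}\ge\epsilon^{-s/3}.\tag{4}$$

Let $e_i$ be the Euclidean Gram–Schmidt basis of the $y_i$. The left side of (4) equals $\prod_i\beta_i^{-1}$, where $\beta_i$ is the distance of $\tilde G^\top e_i$ from the span of the earlier vectors $\tilde G^\top e_j$.

Fix the sequence of incoming messages, the node's coins, $\tilde U$ and $P$. The node's queries then amount to adaptive left and right queries to $G$. Given the past, $\beta_i$ is at least the norm of a standard Gaussian vector of dimension at least $n-K$. By (2), $\mathbb E\prod_i\beta_i^{-n/2}\le1$. So (4) has probability at most $2^{-sn^2/6}$.

There are $2^{O(tk^2n^2)}=2^{o(sn^2)}$ sequences of incoming messages. A union bound over them covers all environments at once. If there are no incoming messages, the same argument works with $1$ in place of $s$. ∎

### 3.4 Proof of Lemma 2

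A *responder* holds a matrix with $K$ columns, which it sees in full. In each of $R=2s$ rounds it receives a string and replies with a string, all of length $\Theta(d^2)$. The following lifting theorem is proved in Section 3.5.

**Lemma 3.** *For every responder there is a simulator, which knows $(A,B)$ and makes $o(K)$ queries to a matrix $Q_0\in\mathbb R^{m\times K}$, with the following property. Let $U,W\in\mathbb R^{n\times K}$ be Gaussian, and give the responder*
$$X=(U;\ W;\ AU+BW+Q_0).$$
*For every $Q_0$ with $|Q_0|\le\epsilon\rho$,*
$$\mathbb E_{A,B}\ \sup_{\text{environments}}\ d_{\rm TV}(\text{responder's transcript},\ \text{simulator's transcript})\le\epsilon^{1/7}.$$

To prove Lemma 2, we split the node into a responder and an oracle. Write its masked matrix as $[X_0,X_1]$, where $X_0$ has $K$ columns. On the $j$-th left query $y_j$, the *oracle* returns $v_j=X_1b_j$. Here $b_1,b_2,\dots$ is the Gram–Schmidt basis of $X_1^\top y_1,X_1^\top y_2,\dots$.

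**The node can be run from $X_0$ and the oracle.** Let $S\subseteq\mathbb R^N$ be the span of the node's right queries and left answers so far. Build an orthonormal basis $c_1,c_2,\dots$ of $S$ as it grows, and reveal every $z_i=Xc_i$. These vectors determine all answers.

Given the past, $X$ restricted to $S^\perp$ has independent columns in any orthonormal basis. Each is a sample conditioned to be orthogonal to the earlier left queries. This has two consequences:

- After a left query, the new $c_i$ is uniform in $S^\perp$ and independent of $z_i$.
- After a right query that enlarges $S$, the law of $z_i$ does not depend on which $c_i\perp S$ was chosen.

The node can therefore generate the $c_i$ itself, and take the $z_i$ from a second execution with the same left queries and any right queries orthogonal to that execution's $S$.

In the second execution, choose each right query inside $\mathbb R^K\oplus\operatorname{span}(b_j)$. This space contains the left answers, and a dimension count leaves room for $K$ right queries. On it, $X$ acts as the known matrix $[X_0,v_1,v_2,\dots]$.

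**The oracle's answers can be rounded.** Let $\Sigma'$ be the masked covariance. When the keys have norm at most $d$, we have $\|\Sigma'^{-1/2}\|\le3d/\tau$. The vector $v_j$ lies in the orthogonal complement of $y_1,\dots,y_{j-1}$, and its conditional law depends only on the queries. In a suitable orthonormal basis, $\Sigma'^{-1/2}v_j$ has independent coordinates. One is $\chi_{N-K-j+1}$ and the others are standard Gaussians. So the density of $v_j$ on this subspace has directional derivatives of $L^1$ norm at most $\operatorname{poly}(d)/\tau$.

Let the oracle report only the cell containing $v_j$ in a grid of side $\tau^2$ on the subspace, and let the node use a uniform point of that cell. The oracle aborts if $|v_j|>1/\epsilon$. These changes cost at most $2^{O(k)}\epsilon$ in total variation, and each answer now has $O(d^2)$ bits.

**Applying Lemma 3.** The node is now a responder holding $X_0$, with at most $4t+s+1\le R$ rounds. The oracle is independent of $X_0$ given $\Sigma'$, so it is part of the responder's environment.

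Let $P_0$ be the first $K$ unmasked samples. Apply Lemma 3 with $Q_0=\epsilon P_0+\tau Z_0$, where the simulating node draws the Gaussian matrix $Z_0$ itself. This $Q_0$ is independent of the key, and $|Q_0|\le\epsilon\rho$ except with probability $\epsilon$. The simulating node masks the other columns itself, and answers each oracle call with one left and one right query. It makes $o(K)+2s\le K/2$ queries in total. ∎

### 3.5 Proof of Lemma 3

**Notation.** We fix the responder's coins. Let $M=\Theta(tk^5n^2)$ be the total length of all strings. We write $X=(U;W;V)$.

**Outline.** We refine the responder's replies into sets that are spread out, except along a few combinations of the columns. The simulator queries these combinations on the right. The key $A$ makes the probability of each such set a smooth function of $Q_0$, except along a few row directions. The simulator queries those on the left. Smoothness is first proved in an $L^1$ sense, and the key $B$ transfers it to the actual value of $Q_0$.

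#### Step 1: Partitioning a set into spread pieces

A finite measure $\nu$ on $\mathbb R^{D\times K}$ is *$p$-spread* if
$$\int e^{-|(\Phi X-Z)H|^2/2}\,d\nu(X)\lesssim\det(I+HH^\top)^{(p-D')/2}\tag{5}$$
for all $D'\ge p$, all $\Phi\in\mathbb R^{D'\times D}$ with $\Phi\Phi^\top\succeq I$, all $Z$, and all $H$ with $K$ rows. This property is preserved by passing to a smaller measure, by pushing forward under such a map $\Phi$, and by convolving with a measure of mass $\lesssim1$.

A *shape* is a matrix $H=T_0/\rho$, where $T_0\in\mathbb Z^{K\times K}$ satisfies two conditions:

- its singular values are at least $1$;
- after a row permutation it is lower triangular, and each diagonal entry bounds the absolute values in its column.

At most $(K3^K\Delta^2)^K$ shapes have $|\det T_0|\le\Delta$. An *ellipsoid of shape $H$* is a set $\{X:|(X-X_*)H|\le1\}$.

Let $H'$ be any $K\times K$ matrix with singular values at least $1/\rho$. Round the pivoted Cholesky factor of $(2K\rho)^2H'H'^\top$ to integers and divide by $\rho$. This gives a shape $H$ with $|xH'|\le|xH|\le3K|xH'|$ for all row vectors $x$. So an ellipsoid defined by $H'$ is covered by $\lesssim1$ ellipsoids of a shape $H$ with $|\det H|\ge|\det H'|$.

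Let $\mu$ be a measure on $\mathbb R^{D\times K}$ with density at most $1$, and let $1\le p\le D\le d$. For a set $E$ inside a given ellipsoid of shape $H$ and center $X_*$, define
$$\operatorname{score}(E)=\mu(E)|\det H|^{D-p},\qquad\operatorname{cost}(E)=\big(\mu(E)|\det H|^{p-D}\big)^{1/2}.$$
Thus $\operatorname{cost}(E)=\mu(E)/\sqrt{\operatorname{score}(E)}$. The *normalized law* of $E$ is the law of $(X-X_*)H$ when $X$ is drawn from $\mu$ conditioned on $E$.

**Lemma 4.** *For every $\theta\in(0,1)$, such a set $E$ can be split into a remainder and finitely many pieces, each inside its own ellipsoid, so that:*

1. *Each piece has score at least $\theta$, and its shape $H_j$ satisfies $|\det H_j|^p\lesssim1/\theta$. Its normalized law is $p$-spread and has density $\lesssim1/\theta$.*
2. *The costs of the pieces sum to at most $3\operatorname{cost}(E)$. The remainder has measure at most $\sqrt{2\theta}\operatorname{cost}(E)$.*

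*Proof.* Consider the scores of the intersections of the remaining set with all ellipsoids. While their supremum is at least $2\theta$, remove an intersection that attains at least half of it.

An ellipsoid of shape $H_j$ has volume $O(|\det H_j|^{-D})$. This gives the bounds on the determinant and the density. It also bounds the measure of each piece from below, so the process stops.

Let $g=|\det H|^{D-p}$, and let $x_j$ be the measure remaining before step $j$. The original ellipsoid is always a candidate, so piece $j$ has score at least $gx_j/2$. The costs therefore sum to at most
$$\sqrt{2/g}\,\sum_j\frac{x_j-x_{j+1}}{\sqrt{x_j}}\le2\sqrt{2\mu(E)/g}\le3\operatorname{cost}(E).$$
The remainder has measure at most $\min(\mu(E),2\theta/g)\le\sqrt{2\theta}\operatorname{cost}(E)$.

It remains to prove (5) for the normalized law $\nu$ of a piece. By the choice of the piece and the covering above,
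$$\nu\{X:|(X-Z)H'|\le1\}\lesssim|\det H'|^{p-D}\quad\text{whenever }H'H'^\top\succeq I.\tag{6}$$
Replacing $\Phi$ and $Z$ by $(\Phi\Phi^\top)^{-1/2}\Phi$ and $(\Phi\Phi^\top)^{-1/2}Z$ only increases the integrand in (5). After rotations, we may thus assume that $\Phi$ selects the first $D'$ rows and that $I+HH^\top=\operatorname{diag}(h_j^2)$.

Cut the space into boxes with side $1/(h_j\sqrt{DK})$ in column $j$. By (6), each box has measure $\lesssim\prod_jh_j^{p-D}$. Now sum the maximum of the integrand over the boxes meeting $[-1,1]^{D\times K}$. The sum factors over the entries. An entry in the first $D'$ rows contributes $O(\sqrt{DK})$, and any other entry of column $j$ contributes $O(h_j\sqrt{DK})$. The integral is therefore $\lesssim\prod_jh_j^{p-D'}$. ∎

#### Step 2: The key $A$ makes spread sets smooth

Put $\ell=rk$ and $p_0=n/(rk)$.

**Lemma 5.** *Fix a distribution over pairs $(\Theta,Y)\in\mathbb R^{n\times K}\times\mathbb R^{m\times K}$. With probability at least $1-2^{-3rn^2}$ over $A$, there is a subspace $L$ of dimension less than $\ell$ such that*
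$$\Pr_{(\Theta,Y)}\big[\,|\Pi_L^\perp Y|>\epsilon^{-1/4}|\Theta+A^\top Y|\,\big]\le\epsilon^{n/8}.$$

*Proof.* Draw $\ell$ independent pairs. Suppose that $A$ has no such subspace. Then, with probability at least $\epsilon^{n\ell/8}$, we can successively choose one column $(\theta_i,y_i)$ from each pair so that
$$|\theta_i+A^\top y_i|<\epsilon^{1/4}\operatorname{dist}\big(y_i,\operatorname{span}(y_1,\dots,y_{i-1})\big).$$

Now fix the pairs and one of the $K^\ell$ choices of columns. Given the earlier products, $A^\top y_i$ is a shifted spherical Gaussian whose standard deviation is the displayed distance. Each inequality therefore has conditional probability at most $\epsilon^{n/4}$. Comparing the two bounds, $A$ fails with probability at most $K^\ell\epsilon^{n\ell/8}\le2^{-3rn^2}$. ∎

We measure smoothness with a signed combination of Gaussians. Let $a_j=2(-1)^{j-1}\binom{2n}{n+j}/\binom{2n}n$ for $1\le j\le n$, so that $|a_j|\le2$. Expanding the sine gives, for $g\sim\mathcal N(0,1)$,
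$$0\le1-\sum_ja_je^{-j^2x^2/2}=\frac{\mathbb E\,(2\sin(xg/2))^{2n}}{\binom{2n}n}\le\min\{2n+1,\ (2nx^2)^n\}.\tag{7}$$
For a subspace $L\subseteq\mathbb R^m$ and $J\in\mathbb R^{K\times K}$, define the signed measure
$$\kappa_{L,J}=\sum_ja_j\operatorname{Law}(j\,\Pi_L^\perp ZJ),\qquad Z\in\mathbb R^{m\times K}\text{ Gaussian}.$$

**Lemma 6.** *Fix a distribution over densities $f(U,V)$ on the unit ball of $\mathbb R^{(n+m)\times K}$. Suppose that each has mass at most $1$, is $p_0$-spread, and satisfies $f\lesssim2^{4rn^2}$. Let $\varphi_f(Q)=\int f(U,AU+Q)\,dU$.*

*For all $A$ with $\|A\|\le d$ outside an event of probability $2^{-2rn^2}$, there is a subspace $L_0$ of dimension less than $\ell$ such that*
$$\mathbb E_f\|\varphi_f-\varphi_f*\kappa_{L,J_f}\|_1\le\epsilon^{n/19}$$
*for all $L\supseteq L_0$ and all choices of matrices with $\|J_f\|\le\epsilon^{1/2}$.*

*Proof.* Let $f_1=fe^{|U|^2/2}\le2f$, and write $\Xi=(\Theta;Y)$ for the frequency of $(U;V)$. We have $\hat\varphi_f(Y)=\hat f(-A^\top Y,Y)$, and $\hat f$ is a Gaussian average of $\hat f_1$ in $\Theta$. By Jensen's inequality,
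$$|\hat\varphi_f(Y)|^2\le\int|\hat f_1(\Theta,Y)|^2e^{-|\Theta+A^\top Y|^2/2}\,d\Theta .$$
Define the measure $d\pi=\mathbb E_f|\hat f_1(\Xi)|^2d\Xi$, which does not depend on $A$. Plancherel's theorem and (7) give
$$\mathbb E_f\|\varphi_f-\varphi_f*\kappa_{L,J_f}\|_2^2\lesssim\int\min\big\{1,(\epsilon|\Pi_L^\perp Y|^2)^{2n}\big\}\,e^{-|\Theta+A^\top Y|^2/2}\,d\pi.\tag{8}$$
Call $\Xi$ *low* if $\det(I+\Xi^\top\Xi)\le2^{20rn}$, and *high* otherwise.

*High frequencies.* By Plancherel's theorem, $\pi$ has total mass $\lesssim2^{4rn^2}$. With $S=I+Y^\top Y$, inequality (3) gives
$$\mathbb E_A\,e^{-|\Theta+A^\top Y|^2/2}=\det(S)^{-n/2}e^{-|\Theta S^{-1/2}|^2/2}\lesssim\det(I+\Xi^\top\Xi)^{-n/2}.$$
So the integral of the Gaussian factor over high frequencies has expectation $\lesssim2^{-6rn^2}$. By Markov's inequality, it is at most $2^{-2rn^2}$ except with probability $2^{-3rn^2}$.

*Low frequencies.* Let $D=n+m$ and $S=HH^\top\succ0$. By Fourier inversion and (5),
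$$\int|\hat f_1|^2e^{-|\Xi H|^2/2}d\Xi\lesssim\det(S)^{-D/2}\iint f_1(X)f_1(X')e^{-|(X-X')S^{-1/2}|^2/2}\lesssim\det(S)^{-p_0/2}.$$
Average over a Gaussian $H\in\mathbb R^{K\times2p_0}$, using (1), (2) and $p_0>K$. This gives $\int\det(I+\Xi^\top\Xi)^{-p_0}d\pi\lesssim1$. The low frequencies therefore have mass $\lesssim2^{20rnp_0}=2^{20n^2/k}$, which is $\epsilon^{-o(n)}$.

Apply Lemma 5 to the normalized restriction of $\pi$ to low frequencies, and let $L_0$ be the resulting subspace. The exceptional frequencies contribute at most $\epsilon^{n/8-o(n)}$ to (8). At every other low frequency, the integrand is at most $\sup_x\epsilon^nx^{4n}e^{-x^2/2}\lesssim\epsilon^n$.

Thus the left side of (8) is at most $\epsilon^{n/9}$. Apply Cauchy–Schwarz on the ball of radius $\rho$, whose volume is $\lesssim1$. The function $\varphi_f$ is supported in the ball of radius $1+d$, so the $L^1$ mass outside radius $\rho$ is at most $e^{-\rho}$. ∎

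#### Step 3: The key $B$ avoids small parts of spread sets

**Lemma 7.** *Let $g(W,Q)\ge0$ be the density of an $n/4$-spread measure on $\mathbb R^{(n+m)\times K}$ with mass $\lesssim\epsilon^{n/40}$. Fix $W_*\in\mathbb R^{n\times K}$ and a function $\Psi$. With probability at least $1-2^{-2rn^2}$ over $B$,*
$$I(B):=\int g\big(W,\ BW+\Psi(BW_*)\big)\,dW\le2^{-\Omega(n^2/k)}.$$

*Proof.* Let $S\subseteq\mathbb R^n$ be a subspace of dimension at most $n/10$ that contains the columns of $W_*$. Condition on $B\Pi_S$, and put
$$Z=\big(\Pi_S^\perp W;\ Q-B\Pi_SW-\Psi(BW_*)\big).$$
Regard $Z$ as a matrix with $D'=n+m-\dim S$ rows. It is an affine function of $(W;Q)$ of the kind allowed in (5).

The rows of $B\Pi_S^\perp W$ are independent Gaussians with covariance $W^\top\Pi_S^\perp W$. Bounding their joint density by (3),
$$\mathbb E[I(B)\mid B\Pi_S]\lesssim\int g\,\det(Z^\top Z)^{-m/2}.$$

Let $h=m+n/2$ and $a=D'-n/4\ge h+K+1$. Applying (1), (5), (1) again, and (2), we get
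$$\int g\det(Z^\top Z)^{-h/2}\lesssim\int_{\mathbb R^{K\times h}}\det(I+HH^\top)^{-a/2}dH\lesssim\mathbb E\det(G^\top G)^{-h/2}\le1,$$
where $G\in\mathbb R^{a\times K}$ is Gaussian. Hölder's inequality now gives
$$\mathbb E[I(B)\mid B\Pi_S]\lesssim\Big(\int g\Big)^{n/(2h)}.$$
So this conditional expectation is at most some $\beta=2^{-\Omega(n^2/k)}$, uniformly in $S$ and $B\Pi_S$.

Let $q=rk^2$, and expand $I(B)^{q-1}$ as an integral over $W_1,\dots,W_{q-1}$. Its integrand depends on $B$ only through the span of the columns of $W_*,W_1,\dots,W_{q-1}$. That span has dimension at most $qK\le n/10$. Conditioning on it gives $\mathbb E I^q\le\beta\,\mathbb E I^{q-1}$, and by induction $\mathbb E I^q\le\beta^q$. Hence $\Pr[I>\sqrt\beta]\le\beta^{q/2}\le2^{-2rn^2}$. ∎

#### Step 4: The simulator

Let $\mathcal X=\{X:|W|\le\rho/2,\ |(U;V)|\le\rho/2\}$. Let $\mu$ be the measure on $\mathcal X$ that is standard Gaussian in $U$ and $W$ and Lebesgue in $V$. A *fiber* of a set is its slice at a fixed $W$. Fibers carry the corresponding measure in $(U;V)$.

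**Refining the protocol.** A *state* is a set of matrices $X$ consistent with the conversation so far. The initial state is $\mathcal X$. Given a state and the environment's next string, perform three splits:

1. Split the state according to the responder's reply.
2. Split each resulting set into *coarse pieces* by Lemma 4, with $p=n/4$ and $\theta=2^{-10M}$.
3. Split each fiber of each coarse piece into *fine pieces* by Lemma 4, with $p=p_0$ and $\theta=2^{-4rn^2}$.

In the second split, the starting ellipsoid is that of the previous coarse piece. In the third, it is the ball of radius $\rho$. All remainders are discarded.

Each surviving $X$ now has a coarse shape and a fine shape. An *announcement* is the set of surviving $X$ with a given pair of shapes. The new states are the intersections of announcements with coarse pieces. We regard $\mathcal X$ as a coarse piece and its fibers as fine pieces, all of shape $I/\rho$. Their normalized laws have density $\lesssim1$, so they satisfy (6) and are spread.

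This defines a tree. Its *vertices* are the pairs (state, next string) and the announcements. The *parts* of a vertex are its announcements in the first case and its new states in the second. Write $E_u$ for the set at a vertex $u$, and $\hat E_u$ for the coarse piece of the most recent state.

**The size of the tree.** Every shape that occurs has determinant at most $2^{O(r^2kn)}$. The number of possible sequences of shapes is therefore
$$2^{O(RKr^2kn)}\le2^{K^2n}\lesssim1.\tag{9}$$
A coarse piece has determinant at most $2^{O(M/n)}$, and hence measure at least $2^{-O(kM)}$. For fixed incoming strings, the coarse pieces of one round are disjoint. So the whole tree has at most $2^{O(kM)}\le2^{rn^2}$ vertices and parts.

Fix the incoming strings. By (9) and Lemma 4, the sets to which the second split is applied in any round have total cost $\lesssim3^R2^M$, and hence at most $2^{2M}$. Summed over all rounds and all incoming strings, their remainders have measure at most $R\,2^{3M}\sqrt{2\cdot2^{-10M}}\le2^{-M}$. The fine remainders have total measure $\lesssim2^{-rn^2}$. So the union $E_{\rm disc}$ of all discarded sets satisfies $\mu(E_{\rm disc})\le\epsilon^n$.

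**Right queries.** Let $C_u\subseteq\mathbb R^K$ be the span of the left singular vectors, with singular value above $\epsilon^{-1/4}$, of all shapes announced up to and including $u$. Each shape contributes $O(r^2k)$ vectors, so $\dim C_u=O(Rr^2k)=o(K)$. Every announced shape $H$ satisfies
$$\|\Pi_{C_u}^\perp H\|\le\epsilon^{-1/4}.\tag{10}$$

**Left queries.** For $E\subseteq\mathcal X$, let $\varphi_E(W,Q)$ be the density of $(W,V-AU)$ under $\mu$ restricted to $E$. Explicitly, with $\phi$ denoting the standard Gaussian density,
$$\varphi_E(W,Q)=\phi(W)\int\mathbf 1_E(U;W;AU+Q)\,\phi(U)\,dU .$$
Convolutions act on the variable $Q$. For a vertex $u$ at depth $i\le2R$, set $\lambda_u=\epsilon^{3/4}\rho^{-i}\ge\epsilon^{4/5}$.

The set $E_u$ is a union of fine pieces whose shapes have been announced. Each of them meets $\lesssim1$ parts of $u$. Choose a value of $W$, a fine piece in its fiber, and a part meeting that piece, with weight $\phi(W)$ times the measure of the piece. The total weight is $\lesssim\mu(E_u)$. Let $f$ be the normalized law of the piece, restricted to the chosen part, and apply Lemma 6 to this distribution over $f$.

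Let $L_u$ be the sum of the resulting subspaces along the path to $u$. It depends only on $A$ and $u$, and has dimension $O(R\ell)=o(K)$. Put
$$\kappa_u=\kappa_{L_u,\,\lambda_u\Pi_{C_u}^\perp}.$$
In the normalized coordinates of a piece of shape $H$, this measure becomes $\kappa_{L_u,J}$ with $J=\lambda_u\Pi_{C_u}^\perp H$. By (10), $\|J\|\le\epsilon^{1/2}$. A union bound shows that, except with probability $2\epsilon$ over $A$, we have $\|A\|\le d$ and every vertex satisfies
$$\sum_{E\text{ part of }u}\|\varphi_E-\varphi_E*\kappa_u\|_1\le\epsilon^{n/20}\mu(E_u).\tag{11}$$

**The walk.** Let $F_u=\{Q:Q=\Pi_{L_u}^\perp Q\,\Pi_{C_u}^\perp\}$. At a vertex $u$, the simulator queries $Q_0$ on $L_u$ and $C_u$. This reveals $Q_u=Q_0-\Pi_{F_u}Q_0$. For each part $E$ of $u$ it computes
$$q(E)=\int(\varphi_E*\kappa_u)(W,BW+Q_u)\,dW .$$
It moves to $E$ with probability proportional to $\max(q(E),0)$, and aborts if all these numbers vanish. On reaching a state, it sends the corresponding reply.

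#### Step 5: Bounding the total variation distance

Fix $A$ satisfying (11) and $\|A\|\le d$. Write
$$\langle g\rangle=\int g(W,BW+Q_0)\,dW,$$
so that $\langle\varphi_E\rangle=\Pr[X\in E]$.

**Two bounds on the kernels.** The measure $\kappa_u$ is a combination of spherical Gaussians on $F_u$ with variances $j^2\lambda_u^2$. Let $\Omega_u$ be the sum of these $n$ Gaussians after multiplying each variance by $1+1/(dK)$. If $u'$ is a vertex following $u$, and $h\in F_u$ has $|h|\le\epsilon\rho$, then
$$|\kappa_u|*\Omega_{u'}\le4n\,\Omega_u,\qquad|\kappa_u*\delta_h-\kappa_u|\le\epsilon^{1/6}\,\Omega_u.\tag{12}$$

For the first bound, note that $F_{u'}\subseteq F_u$ and $\lambda_{u'}=\lambda_u/\rho$. Each convolution of two Gaussians then has covariance between the original one and the enlarged one. Its density is at most twice the enlarged density, since $\dim F_u\le dK$.

For the second bound, use the mean value theorem. Within distance $|h|$ of any point, the gradient of an original density is at most $\operatorname{poly}(d)/\lambda_u$ times the enlarged density at that point. Also $|h|/\lambda_u\le\rho\epsilon^{1/5}$.

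**The error at a vertex.** Call a part $E$ of $u$ *bad* if $\|\varphi_E-\varphi_E*\kappa_u\|_1>\epsilon^{n/40}\mu(E)$. By (11), the bad parts have total measure at most $\epsilon^{n/40}\mu(E_u)$. A vertex is *good* if the path to it passes through no bad part. For a good vertex $u$ with predecessor $u^-$, define
$$g_u=\sum_{E\text{ part of }u}|\varphi_E-\varphi_E*\kappa_u|+\sum_{E\text{ bad part of }u}\varphi_E+|\varphi_{E_u}-\varphi_{E_u}*\kappa_{u^-}|*\Omega_u .$$
At depth zero, replace the last term by $\varphi_{E_{\rm disc}}$.

We have $\int g_u\lesssim\epsilon^{n/40}\mu(\hat E_u)$. Also $g_u\le\varphi_{\hat E_u}*\omega_u$, where $\omega_u$ is a mixture of Gaussians and a point mass at zero, with total mass $\operatorname{poly}(d)$.

Let the ellipsoid of $\hat E_u$ have center $(U_*;W_*;V_*)$ and shape $H$. Pass to the coordinates $(W-W_*)H$ and $(Q-V_*+AU_*)H$, and divide the measure $g_u$ by $\mu(\hat E_u)$. The result is $n/4$-spread, by the closure properties stated after (5), and it does not depend on $B$. Lemma 7 and a union bound show that, except with probability $2\epsilon$, we have $\|B\|\le d$ and every good vertex satisfies
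$$\langle g_u\rangle\le2^{-\Omega(n^2/k)}\,\mu(\hat E_u)\,|\det H|^m.\tag{13}$$

**Summing the errors.** Fix such a $B$ and an environment, which we may take to be deterministic. The environment selects one next string at each state, and hence a subtree. All sums below are over good vertices of this subtree.

Call $\hat E_u$ *near* if $|(V_*-AU_*-BW_*-Q_0)H|\le\rho$. Suppose that it is not near. Then $X$ can enter $\hat E_u$ only if $Q_0$ is shifted by some $Z$ with $|ZH|\ge\rho/2$. By (10), $\omega_u$ gives such shifts mass at most $e^{-\rho}$. Hence $\langle g_u\rangle\le e^{-\rho}$.

Every near piece of shape $H$ lies in the set
$$\{X:|(V-AU-BW-Q_0)H|\le2\rho\},$$
whose $\mu$-measure is $\lesssim|\det H|^{-m}$. At each depth, distinct coarse pieces are disjoint. By (9), there are $\lesssim1$ shapes, and each piece belongs to $\lesssim1$ vertices. So the weights $\mu(\hat E_u)|\det H|^m$ of near pieces sum to $\lesssim1$. With (13), this gives
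$$\sum_u\langle g_u\rangle\le2^{-\Omega(n^2/k)}+2^{rn^2}e^{-\rho}\le\epsilon.\tag{14}$$

Let $m_i$ be the sum of $\langle\varphi_{E_u}*\Omega_u\rangle$ over vertices at depth $i$. Then $m_0\le n$. The definition of $g_u$ and the first bound in (12) give
$$\langle\varphi_{E_u}*\Omega_u\rangle\le4n\,\langle\varphi_{E_u}*\Omega_{u^-}\rangle+\langle g_u\rangle .$$
Since the parts of $u^-$ are disjoint, $m_{i+1}\le4nm_i+\epsilon$. Therefore $m_i\le(5n)^{2R+1}=\epsilon^{-o(1)}$.

Finally, the second bound in (12), with $h=\Pi_{F_u}Q_0$, gives
$$\sum_{E\text{ part of }u}\big|\Pr[X\in E]-q(E)\big|\le\langle g_u\rangle+\epsilon^{1/6}\langle\varphi_{E_u}*\Omega_u\rangle.\tag{15}$$
Couple the path of $X$ with the simulator's walk, one step at a time. The probability that they first differ at a good vertex $u$ is at most the left side of (15), plus the probability that $X$ is discarded at $u$. By (14), $X$ is discarded or enters a bad part with probability at most $\epsilon$. It lies outside $\mathcal X$ with probability at most $e^{-\rho}$.

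The two transcripts thus differ with probability at most $O(\epsilon)+\epsilon^{1/6}\sum_im_i=\epsilon^{1/6-o(1)}$. Adding the probability of the exceptional keys proves Lemma 3. ∎

## 4 Lower Bounds for Least Squares and Entropy Estimation

Both parts of Theorem 2 follow from Theorem 3. Suppose that $T\le2^k$.

**Least squares.** Each user forms $x'=x+\epsilon^2gv$ as before, now with label $y=g$. Let $\hat y$ be the prediction for user 1. She accepts with probability $\min\{(\hat y-y)^2,100\}/100$.

Under $\Sigma$, property 1 shows that the linear function $\epsilon^{-2}\langle w,x'\rangle$ has mean squared error at most $\epsilon^6$. The learner's guarantee applies, so the acceptance probability is at most $0.0099+\epsilon^{1/3}$.

Under $\Sigma+vv^\top$, the label $y$ is independent of $\hat y$ up to total variation $\epsilon^2$. The expectation of $\min\{(a-y)^2,100\}$ is minimized at $a=0$, where it exceeds $0.999$. So the acceptance probability is at least $0.00999-\epsilon^2$. This contradicts property 2.

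**Entropy.** Run the estimator twice, on the samples $x$ and on the samples $x+gv$. This has traffic $2t$. Accept if the two estimates differ by more than $n$.

Under $\Sigma$, property 1 and Cauchy–Schwarz give
$$\frac{\det(\Sigma+vv^\top)}{\det\Sigma}=1+v^\top\Sigma^{-1}v\ge\frac{\langle w,v\rangle^2}{w^\top\Sigma w}\ge2^{10n}.$$
Under $\Sigma+vv^\top$, the corresponding ratio is $\det(\Sigma+2vv^\top)/\det(\Sigma+vv^\top)\le2$. The acceptance probabilities are at least $0.8-o(1)$ and at most $0.2$, respectively. This again contradicts property 2. ∎

## 5 Implications for Learning with Memory Constraints

A $P$-pass streaming algorithm with $S$ bits of memory reads the same sequence of $T$ independent examples $P$ times. Its computation is unrestricted, but it keeps only $S$ bits between consecutive examples. Its output, which may be an arbitrary hypothesis, is determined by its final state.

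**Corollary 1.** *Fix $\delta>0$ and suppose that $P\lceil S/d^2\rceil\le d^{1/6-\delta}$. Then a $P$-pass algorithm with $S$ bits of memory needs $\exp(d^{\Omega(\delta)})$ samples for each of the tasks in Theorems 1 and 2.*

*Proof.* Give each example to one user, and place the test point, if there is one, with an additional first user. The memory state travels along the path and returns after each pass. One crossing of a link takes $O(\lceil S/d^2\rceil)$ messages, including the acknowledgments that return the token. Apply Theorems 1 and 2 with $\delta/2$ in place of $\delta$. ∎

The same conclusion holds for users on a balanced binary tree whose edges each carry at most $d^{1/6-\delta}$ messages, with the leftmost leaf acting as user 1. Lay out the tree on a path by an in-order traversal. Each link is then crossed by $O(\log T)$ tree edges. If $\log T\le d^{\delta/20}$, the resulting traffic is at most $d^{1/6-\delta/2}$. Theorems 1 and 2 then give $\log T=\Omega(d^{3\delta/41})$, a contradiction.
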